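\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\cH}{\mathcal{H}}

\title{The Exact Maximal Characteristic Height\\ of Upper Hessenberg Bohemians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the maximal characteristic height $\tau_n$ of the $n\times n$ upper Hessenberg matrices with subdiagonal $1$ and population $\{-1,0,1\}$. For every $n\ge3$ it occurs only in degree $\lfloor n/2-(n-2)/(2\sqrt5)-1/15\rfloor$. This gives an exact formula for $\tau_n$ and identifies all matrices that attain it. We prove the conjecture of Chan et al.\ that $\tau_n\sim CF_{2n+1}/\sqrt{n+1}$, show that $C=5^{3/4}/\sqrt{6\pi}$, and find the oscillating second term. For every finite integer population with at least two elements, still with subdiagonal $1$, we show that one Toeplitz matrix maximizes the absolute values of all coefficients at once, and we obtain an asymptotic formula for the maximal height.
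\end{abstract}

\noindent\textbf{Key words.} Bohemians, upper Hessenberg, Toeplitz, characteristic height, continued fraction, local limit theorem

\smallskip
\noindent\textbf{AMS subject classifications.} 15B05, 15B36, 11C20, 05A16

\section{Introduction}
In a \textbf{Bohemian} family of matrices the entries are restricted to a fixed finite set, the \textsl{population}. Although the entries stay bounded, the coefficients of the characteristic polynomial can grow quickly with the dimension. Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton~\cite{Chan} studied the largest possible absolute value $\tau_n$ of a coefficient for upper Hessenberg matrices with subdiagonal $1$ and population $\{-1,0,1\}$. They proved that
\begin{equation}\label{eq:old}
\frac{F_{2n+1}}{n+1}<\tau_n<F_{2n+1},
\end{equation}
where $F_k$ is the $k$th Fibonacci number. From experiments they conjectured that $\tau_n\sim CF_{2n+1}/\sqrt{n+1}$ with $C\approx0.770153$, and they observed an oscillating relative error of order $1/n$. They also tabulated, for small $n$, the degree $\mu_n$ in which the maximum occurs.

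For other populations, attention has gone to the determinant. Its largest absolute value was found by Ching~\cite{Ching} for $\{0,1\}$, by Fasi and Negri Porzio~\cite{Fasi} for $\{0,1,2\}$, and by Keating and Kele\c{s}~\cite{KK} for $\{0,1,\dots,d\}$. Janji\'c~\cite{Janjic} expressed sums of principal minors of Hessenberg Toeplitz matrices as convolutions of determinants. Modes and local limit theorems for a related family, the Morgan-Voyce polynomials, are treated in~\cite{BHN}. Those polynomials have only real zeros, which is not true of ours. We know of no earlier proof of the conjecture or formula for $\mu_n$.

In this paper we replace~\eqref{eq:old} by an equality. For every $n\ge3$, Theorem~\ref{thm:exact} gives
\begin{equation}\label{eq:main}
\tau_n=\sum_{i\ge1}\binom{\mu_n+1}{i}\binom{n-\mu_n-1}{i-1}2^{\,n-\mu_n-i},
\end{equation}
where
\begin{equation}\label{eq:xn}
\mu_n=\lfloor x_n\rfloor,\qquad x_n=\frac n2-\frac{n-2}{2\sqrt5}-\frac1{15}.
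\end{equation}
The difficulty is that $x_n$ comes arbitrarily close to integers, and then two coefficients are nearly tied. We separate them with a continued fraction and a congruence modulo $7$. We go on to list the extremal matrices and to prove the conjecture, with its constant and the oscillating term (Theorem~\ref{thm:asym}).

We begin, however, with an arbitrary finite integer population of at least two elements. Theorem~\ref{thm:general} extends the three determinant results above to all such populations and to all coefficients, and Theorem~\ref{thm:genasym} is the analogue of the conjecture in that generality.

\section{Notation}
We consider matrices of the form
\[
\bH_n=\begin{bmatrix}
h_{1,1}&h_{1,2}&\cdots&h_{1,n}\\
1&h_{2,2}&\cdots&h_{2,n}\\
&\ddots&\ddots&\vdots\\
0&&1&h_{n,n}
\end{bmatrix},
\qquad Q_n(z)=\det(z\bI-\bH_n)=\sum_{k=0}^nq_{n,k}z^k .
\]
The \textsl{characteristic height} of $\bH_n$ is $\max_k|q_{n,k}|$. Let $Q_j$ be the characteristic polynomial of the leading $j\times j$ block, with $Q_0=1$. Expansion along the last column gives the standard recurrence
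\begin{equation}\label{eq:rec}
Q_{j+1}(z)=zQ_j(z)-\sum_{i=0}^{j}h_{i+1,j+1}Q_i(z).
\end{equation}

\begin{definition}
$\cH_n(P)$ is the set of matrices $\bH_n$ with $h_{i,j}\in P$ for $i\le j$, and $\tau_n(P)$ is their largest characteristic height. We put $\tau_n=\tau_n(\{-1,0,1\})$.
\end{definition}

Allowing subdiagonal entries $\pm1$ does not change $\tau_n$, because a diagonal similarity removes the signs. Throughout, $N=n+1$ and $\varphi=(1+\sqrt5)/2$. We write $\{x\}$ for the fractional part of $x$ and $[x^j]f$ for the coefficient of $x^j$ in $f$.

\section{Upper Hessenberg Matrices with Integer Population}
In this section $P$ is a finite set of at least two integers, and
\[
a=\min P,\qquad b=\max_{p\in P}|p|,\qquad
g(x)=\frac{1-x^2}{1-bx+(a-1)x^2}=\sum_{j\ge0}D_jx^j .
\]
Then $a<b$, $P\subset[a,b]$ and $a+b\ge0$. If $a+b>0$, then $b\in P$.

\begin{definition}
The Toeplitz matrix $\bE_n\in\cH_n(P)$ has the following entries for $i\le j$. If $a+b=0$, then $h_{i,j}=a$. If $a+b>0$, then $h_{i,j}=b$ for $j-i$ even and $h_{i,j}=a$ for $j-i$ odd. We put $\varepsilon=1$ in the first case and $\varepsilon=-1$ in the second.
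\end{definition}

\begin{theorem}\label{thm:general}
For every $\bH_n\in\cH_n(P)$ and $0\le k\le n$,
\[
|q_{n,k}|\le[x^{n-k}]\,g(x)^{k+1}.
\]
For $\bE_n$ we have $q_{n,k}=\varepsilon^{n-k}[x^{n-k}]g(x)^{k+1}$, so equality holds for all $k$.
\end{theorem}

We first treat the determinant.

\begin{lemma}\label{lem:det}
We have $D_n>0$ and $\det(-\bE_n)=\varepsilon^nD_n$. Every $\bH_n\in\cH_n(P)$ satisfies $|\det\bH_n|\le D_n$.
\end{lemma}
\begin{proof}
Put $\Delta_j=Q_j(0)$, $S_j=\sum_{i=0}^j\Delta_i$ and $W_j=\sum_{i=0}^j|\Delta_i|$. All three equal $1$ at $j=0$, and $|S_j|\le W_j$.

If $a+b=0$, then~\eqref{eq:rec} gives $|\Delta_{j+1}|\le bW_j$, while $\Delta_{j+1}=bW_j>0$ for $\bE_n$. By induction $\bE_n$ maximizes each $|\Delta_j|$. Its $\Delta_j$ have the generating function $(1-x)/(1-(b+1)x)=g(x)$.

Now let $a+b\ge1$, and put $c=(a+b)/2$ and $r=(b-a)/2\ge1/2$. By~\eqref{eq:rec},
\[
\Delta_{j+1}=e_j-cS_j,\qquad S_{j+1}=e_j-(c-1)S_j,
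\]
where $e_j=\sum_{i=0}^j(c-h_{i+1,j+1})\Delta_i$ satisfies $|e_j|\le rW_j$.

For $\bE_n$ we claim that $(-1)^j\Delta_j>0$ and $(-1)^jS_j\ge0$. Suppose this holds up to index $j$. As $h_{i+1,j+1}=c+(-1)^{j-i}r$, we get $e_j=(-1)^{j+1}rW_j$, and so
\begin{equation}\label{eq:E}
\begin{aligned}
(-1)^{j+1}\Delta_{j+1}&=rW_j+c|S_j|>0,\\
(-1)^{j+1}S_{j+1}&=rW_j+(c-1)|S_j|\ge(b-1)|S_j|\ge0 .
\end{aligned}
\end{equation}
This proves the claim.

Return to a general $\bH_n$. If $c\ge1$, then
\begin{equation}\label{eq:sys1}
|\Delta_{j+1}|\le rW_j+c|S_j|,\qquad |S_{j+1}|\le rW_j+(c-1)|S_j| .
\end{equation}
Otherwise $c=1/2$, because $a+b$ is an integer. In that case
\[
|\Delta_{j+1}|+|S_{j+1}|=\max(2|e_j|,|S_j|)\le2rW_j,
\]
and with $Z_j=W_j+|S_j|$ we obtain
\begin{equation}\label{eq:sys2}
|\Delta_{j+1}|\le(r-\tfrac12)W_j+\tfrac12Z_j,\qquad Z_{j+1}\le(1+2r)W_j .
\end{equation}
Complete either system by $W_{j+1}=W_j+|\Delta_{j+1}|$. Its coefficients are nonnegative, and by~\eqref{eq:E} it holds with equality for $\bE_n$. Induction shows that $\bE_n$ maximizes each $|\Delta_j|$.

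Finally, by~\eqref{eq:rec}, the numbers $(-1)^j\Delta_j$ for $\bE_n$ have the generating function $(1-bx+ax^2-bx^3+\cdots)^{-1}=g(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We factor principal minors as in~\cite{Janjic}. The coefficient $q_{n,k}$ is the sum of the principal minors of $-\bH_n$ obtained by deleting $k$ indices. The remaining indices form $k+1$ consecutive runs, of lengths $n_0,\dots,n_k\ge0$ with sum $n-k$. The corresponding submatrix of $\bH_n$ is block upper triangular, with diagonal blocks in $\cH_{n_0}(P),\dots,\cH_{n_k}(P)$. By Lemma~\ref{lem:det} the minor has absolute value at most $D_{n_0}\cdots D_{n_k}$, and for $\bE_n$ it equals $\varepsilon^{n-k}D_{n_0}\cdots D_{n_k}$. Now sum over $(n_0,\dots,n_k)$.
\end{proof}

\begin{remark}
The matrices $\bE_n$ were proposed in~\cite[\S4]{Chan} as maximizers of the height within the Toeplitz subfamily. For $a+b>0$, the argument there optimizes the terms of a recurrence separately without controlling the signs of the earlier coefficients, so we have not used it.
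\end{remark}

The rational function $f(x)=xg(x)$ has positive integer coefficients in all positive degrees. Its radius of convergence is therefore at most $1$, and $f(x)\to\infty$ as $x$ increases to that radius. Hence there is a unique $\rho\in(0,1)$ inside the disc of convergence with $f(\rho)=1$. Since
\[
(1-f(x))(1-x^2)/g(x)=1-(b+1)x+(a-1)x^2+x^3,
\]
$\rho$ is the least positive zero of this cubic.

\begin{theorem}\label{thm:genasym}
Let $\nu=\rho f'(\rho)$ and $v=\rho^2f''(\rho)+\nu-\nu^2$. For fixed $P$,
\[
\tau_n(P)\sim\sqrt{\frac{\nu}{2\pi v}}\;\frac{\rho^{-(n+1)}}{\sqrt{n+1}}\qquad(n\to\infty).
\]
\end{theorem}
\begin{proof}
Let $\Sigma_K$ be a sum of $K$ independent random variables with probability generating function $f(\rho x)$. Each takes every positive integer value, and has mean $\nu>1$ and variance $v\in(0,\infty)$. Theorem~\ref{thm:general} gives
\[
\tau_n(P)=\max_{1\le K\le N}[x^N]f(x)^K=\rho^{-N}\max_{1\le K\le N}\Pr(\Sigma_K=N).
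\]
If $|N-K\nu|\ge N^{4/5}$, the probability is $O(N^{-3/5})$ by Chebyshev's inequality. The other $K$ satisfy $K\sim N/\nu$ uniformly. Gnedenko's local limit theorem~\cite[\S49]{GK}, for identically distributed integer variables of finite variance and maximal span $1$, states that
\[
\sqrt{2\pi vK}\,\Pr(\Sigma_K=N)=e^{-(N-K\nu)^2/(2vK)}+o(1)
\]
as $K\to\infty$, uniformly in $N$. So the largest probability is at most $(1+o(1))\sqrt{\nu/(2\pi vN)}$, and $K=\lfloor N/\nu\rfloor$ attains this asymptotically.
\end{proof}

For example, $1/\rho\approx2.247$ for $P=\{0,1\}$, and $1/\rho=\varphi^2$ for $P=\{-1,0,1\}$.

\section{Upper Hessenberg Matrices with Population $\{-1,0,1\}$}
Here $g(x)=(1-x)/(1-2x)$, and $\bE_n$ has every $h_{i,j}=-1$. As in~\cite{Chan}, its characteristic polynomial is
\[
\widetilde P_n(z)=\sum_{k=0}^np_{n,k}z^k,\qquad p_{n,k}=[x^{n-k}]\Bigl(\frac{1-x}{1-2x}\Bigr)^{k+1},
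\]
and $\tau_n=\max_kp_{n,k}$. Expanding the power of $g=1+x/(1-2x)$ gives, for $k<n$,
\begin{equation}\label{eq:pnk}
\begin{aligned}
p_{n,k}&=\sum_{i\ge1}\binom{k+1}{i}\binom{n-k-1}{i-1}2^{n-k-i}\\
&=[y^{n-k}](1+y)^{k+1}(1+2y)^{n-k-1}.
\end{aligned}
\end{equation}

\subsection{The degree of the largest coefficient}

\begin{theorem}\label{thm:exact}
Let $n\ge3$ and define $\mu_n$ by~\eqref{eq:xn}. Then $1\le\mu_n<n$ and
\[
p_{n,0}<\dots<p_{n,\mu_n}>p_{n,\mu_n+1}>\dots>p_{n,n}.
\]
In particular, $\tau_n$ is given by~\eqref{eq:main}.
\end{theorem}

The proof uses two lemmas. Fix $n\ge3$ and $1\le k\le n$, and put
\[
d=n-2k,\quad m=n-2,\quad L=n+2,\quad
M_j=[x^{n-k+1}](1-x)^k(1-2x)^{j-k}.
\]
Note that $M_0=p_{n,k-1}>0$.

\begin{lemma}\label{lem:M}
For every integer $j$,
\begin{equation}\label{eq:M}
(k-j)M_{j-1}=LM_j+(n-k-j)M_{j+1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:diff}
4k(p_{n,k}-p_{n,k-1})=dM_1-(m-2d)M_0 .
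\end{equation}
\end{lemma}
\begin{proof}
Put $s=1-2x$, so that $4x(1-x)/s=s^{-1}-s$. For $U=(1-x)^{k+1}s^{j-k}$, differentiation in $x$ gives
\[
2\bigl(xU'-(n-k+1)U\bigr)=(1-x)^ks^{j-k}\bigl((k-j)s^{-1}-L-(n-k-j)s\bigr).
\]
The left side has no term in $x^{n-k+1}$, which proves~\eqref{eq:M}. Also $4p_{n,k}=M_{-1}-M_1$. By~\eqref{eq:M} with $j=0$ this becomes $4kp_{n,k}=LM_0+dM_1$. Since $4k-L=m-2d$, we obtain~\eqref{eq:diff}.
\end{proof}

Suppose now that $k\ge2$ and $d\ge1$. Then $M_k=0$ and $M_{k-1}=2^{d+1}$, so~\eqref{eq:M} shows that $M_j>0$ for $-1\le j\le k-1$. Define
\[
y_j=(k-j)\frac{M_{j-1}}{M_j}=L+(n-k-j)\frac{M_{j+1}}{M_j}\quad(0\le j\le k-1),\qquad y_k=L .
\]
Then $y_{k-1}=L$, and the $y_j$ are the tails of a finite continued fraction:
\begin{equation}\label{eq:cf}
y_{j+1}(y_j-L)=(n-k-j)(k-1-j)\qquad(0\le j\le k-1).
\end{equation}

\begin{lemma}\label{lem:cf}
Let $k\ge2$ and $d\ge1$, and put $\sigma=y_0-y_1$ and $V=2y_1-L$. Then $0<\sigma<1$, $V>0$, $|V\sigma-m|\le\frac12$, and
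\[
2m^2+6m+17-(d+1)^2\le V^2\le2m^2+10m+17-(d+1)^2 .
\]
\end{lemma}
\begin{proof}
Every $y_j$ is at least $L$, so $V>0$. The two factors on the right of~\eqref{eq:cf} are nonnegative with sum less than $L$. Hence
\begin{equation}\label{eq:ybound}
0\le y_j-L\le\min(k-1-j,\;L/4)\qquad(0\le j\le k-1).
\end{equation}
Put $\sigma_j=y_j-y_{j+1}$, so that $\sigma_{k-1}=0$. Subtracting consecutive cases of~\eqref{eq:cf} gives
\begin{equation}\label{eq:first}
y_{j+1}\sigma_j+(y_{j+1}-L)\sigma_{j+1}=m-2j\qquad(0\le j\le k-2).
\end{equation}
If $0\le\sigma_{j+1}<1$, the second term lies between $0$ and $k-2-j$, which is less than $m-2j$. Downward induction therefore yields
\begin{equation}\label{eq:sig}
0<y_{j+1}\sigma_j\le m,\qquad0<\sigma_j<1\qquad(0\le j\le k-2).
\end{equation}
Next put $\delta_j=(y_{j+1}-L)(\sigma_j-\sigma_{j+1})$, so that $\delta_{k-2}=0$. Subtracting consecutive cases of~\eqref{eq:first} gives
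\[
\delta_j=\frac{y_{j+1}-L}{y_{j+1}}\bigl(2-2\sigma_{j+1}^2-\delta_{j+1}\bigr)\qquad(0\le j\le k-3).
\]
The fraction lies in $[0,1/5]$ by~\eqref{eq:ybound}, so $|\delta_j|\le1/2$ by downward induction. Equation~\eqref{eq:first} at $j=0$ says that $V\sigma=m+\delta_0$, and thus $|V\sigma-m|\le1/2$.

Finally, \eqref{eq:cf} at $j=0$ gives
\begin{align*}
V^2&=L^2+4(n-k)(k-1)-4y_1\sigma\\
&=(m+4)^2+(m+1)^2-(d+1)^2-4y_1\sigma ,
\end{align*}
and $0<y_1\sigma\le m$ by~\eqref{eq:sig}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $n\ge3$ the number $x_n$ is irrational and $1<x_n<n$. The inequality $k<x_n$ is equivalent to
\begin{equation}\label{eq:crit}
15d-2>3\sqrt5\,m .
\end{equation}
We must show that $p_{n,k}-p_{n,k-1}$ is positive when~\eqref{eq:crit} holds, and negative otherwise.

If $k=1$, then $d=m\ge1$ and~\eqref{eq:crit} holds. Here $M_1=0$, and~\eqref{eq:diff} is positive. If $d\le0$, then~\eqref{eq:crit} fails and $k\ge2$. Here $M_1\ge0$, because it is a coefficient of $\bigl(1+x^2/(1-2x)\bigr)g(x)^{k-2}$, and so~\eqref{eq:diff} is negative.

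Let $k\ge2$ and $d\ge1$. Since $d\equiv m\pmod2$, the number
\[
R=\tfrac14(15d^2-4d-3m^2)
\]
is an integer. We have $(15d-2)^2-45m^2=60R+4$, so~\eqref{eq:crit} holds exactly when $R\ge0$.

The value $R=-1$ is impossible. It would give $(15d-2)^2-45m^2=-56$. As $45\equiv3$ is not a square modulo $7$, both $m$ and $15d-2$ would be multiples of $7$, and $49$ would divide $56$. Thus either $R\ge0$ or $R\le-2$.

Put $t=m/d$ and $\omega=M_1/M_0>0$. By~\eqref{eq:diff}, we need the sign of $\omega-(t-2)$. If $t\le2$, it is positive, and $4R\ge3d^2-4d\ge-1$ gives $R\ge0$, as required.

Assume $t>2$. The function $\psi(u)=L+(n-k)u-(k-1)/u$ is strictly increasing for $u>0$, and $\psi(\omega)=y_0-y_1=\sigma$. So we need the sign of
\[
\Psi=3(t-2)\bigl(\sigma-\psi(t-2)\bigr)=3\sigma(t-2)+3k(5-t^2)-3,
\]
where we used $L+(n-k)(t-2)=k(t+2)$. The relations
\[
k=1+\frac{d(t-1)}2,\qquad5-t^2=\frac{4(d+R)}{3d^2}
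\]
turn this into
\begin{equation}\label{eq:Psi}
\Psi=(3\sigma-t)(t-2)+2(5-t^2)+\frac{2(t-1)R}{d}.
\end{equation}

Suppose $R\ge0$. Then $5-t^2\ge4/(3d)$, so $m<\sqrt5\,d$ and $0<t-2<1/4$. Lemma~\ref{lem:cf} gives
\[
V^2<9d^2+(10\sqrt5-2)d+16<(3d+4)^2 .
\]
Hence $(3d+4)\sigma>m-\frac12$. As $\sigma<1$, it follows that $3\sigma-t>-9/(2d)$. By~\eqref{eq:Psi}, $\Psi>-9/(8d)+8/(3d)>0$.

Suppose $R\le-2$. Then $5-t^2<4/(3d)$, that is, $m^2>5d^2-4d/3$. Also $m>2d$. Lemma~\ref{lem:cf} gives
\[
V^2>9d^2+\tfrac{22}3d+16>(3d+1)^2 .
\]
Hence $\sigma<(m+\frac12)/(3d+1)<m/(3d)$, and the first term of~\eqref{eq:Psi} is negative. So $\Psi<8/(3d)-4/d<0$.

This proves the inequalities, and~\eqref{eq:main} follows from~\eqref{eq:pnk}.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{ccccccccc}
\toprule
$n$&1&2&3&4&5&6&7&8\\ \midrule
$\tau_n$&1&2&5&12&28&66&168&416\\
$F_{2n+1}$&2&5&13&34&89&233&610&1597\\ \bottomrule
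\end{tabular}
\caption{Small dimensions. For $n=1,2$ the maximum occurs in both degrees $0$ and $1$. The entry $\tau_5=27$ in the arXiv version of~\cite{Chan} should be $28$.}
\label{tab}
\end{table}

\subsection{All matrices of maximal height}

\begin{theorem}\label{thm:all}
Let $n\ge3$. A matrix in $\cH_n(\{-1,0,1\})$ has characteristic height $\tau_n$ if and only if, for some $\zeta\in\{-1,1\}$,
\[
h_{i,j}=-\zeta^{\,j-i+1}\qquad\text{whenever }0\le j-i<n-\mu_n .
\]
There are exactly $2\cdot3^{\mu_n(\mu_n+1)/2}$ such matrices.
\end{theorem}
\begin{proof}
Iterating~\eqref{eq:rec} writes $Q_n$ as a sum over the tilings of $\{1,\dots,n\}$ by marked points, of weight $z$, and intervals $[i,j]$ with $i\le j$, of weight $-h_{i,j}$. Taking $\bH_n=\bE_n$ shows that there are $p_{n,k}$ tilings with $k$ marks. By Theorem~\ref{thm:exact}, the height is $\tau_n$ exactly when the product of the interval weights is the same nonzero number for all tilings with $\mu_n$ marks.

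Suppose this holds. Since $1\le\mu_n<n$, comparing tilings whose intervals all have length one shows that the numbers $-h_{i,i}$ have a common value $\zeta\ne0$. An interval of length $\ell\le n-\mu_n$ can be completed to a tiling by $\mu_n$ marks and intervals of length one, so its weight must be $\zeta^\ell$.

Conversely, these conditions make every product equal to $\zeta^{n-\mu_n}$, because longer intervals do not occur. The $\mu_n(\mu_n+1)/2$ entries that correspond to longer intervals are free.
\end{proof}

\begin{remark}
Exactly $2\cdot3^{\mu_n}$ of these matrices are Toeplitz, in agreement with~\cite[\S4.1]{Chan}.
\end{remark}

\subsection{Growth of the maximal height}
For $|z|<2$ put $\lambda_\pm(z)=\frac12\bigl(z+2\pm\sqrt{z^2+4}\bigr)$, with the principal square root. Then $\lambda_+\lambda_-=z$, $\lambda_-(0)=0$ and $\lambda_+(1)=\varphi^2$. The generating function of the $\widetilde P_n$, also found in~\cite{Chan}, can be written
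\[
\sum_{n\ge0}\widetilde P_n(z)x^{n+1}=\frac{xg}{1-zxg}
=-\frac{\partial}{\partial z}\log\bigl(1-(z+2)x+zx^2\bigr).
\]
Therefore
\begin{equation}\label{eq:closed}
\widetilde P_n(z)=\frac1N\frac{d}{dz}\bigl(\lambda_+^N+\lambda_-^N\bigr).
\end{equation}
Near $w=0$ let $\Lambda(w)=\log\lambda_+(e^w)$, and put $\kappa_j=\Lambda^{(j)}(0)$. With $z=e^w$ we have
\[
\Lambda'=\frac12+\frac{z-2}{2\sqrt{z^2+4}},\qquad
\Lambda''=\frac{z(z+2)}{(z^2+4)^{3/2}},\qquad
\frac{\Lambda'''}{\Lambda''}=1+\frac z{z+2}-\frac{3z^2}{z^2+4}.
\]
It follows that
\begin{equation}\label{eq:kappa}
\kappa_1=\frac{5-\sqrt5}{10},\qquad\kappa_2=\frac3{5\sqrt5},\qquad
\kappa_3=\frac{11}{15}\kappa_2,\qquad\kappa_4=-\frac15\kappa_2 .
\end{equation}
By~\eqref{eq:closed} and Binet's formula,
\begin{equation}\label{eq:binet}
\widetilde P_n(1)=\kappa_1\varphi^{2N}+(1-\kappa_1)\varphi^{-2N}
=\frac{\varphi^{2n+1}+\varphi^{-2n-1}}{\sqrt5}=F_{2n+1}.
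\end{equation}

\begin{theorem}\label{thm:asym}
Let $C=5^{3/4}/\sqrt{6\pi}\approx0.7701529$ and $B=(487-108\sqrt5)/2700$. As $n\to\infty$,
\[
\tau_n=\frac{CF_{2n+1}}{\sqrt{n+1}}
\left(1+\frac{5\sqrt5}{6(n+1)}\Bigl(B-\bigl(\{x_n\}-\tfrac12\bigr)^2\Bigr)+O(n^{-2})\right).
\]
\end{theorem}
\begin{proof}
We use the classical saddle-point method for large powers; compare~\cite[Ch.~VIII]{FS}. Let $K=\mu_n+1<N$, $\xi=K-\kappa_1N$ and $\xi_0=(9\sqrt5-2)/30$. From~\eqref{eq:xn} we have $x_n=\kappa_1N+\xi_0-\frac12$, so
\begin{equation}\label{eq:xi}
\xi-\xi_0=\tfrac12-\{x_n\}.
\end{equation}
In particular, $\xi$ is bounded. Since $\lambda_-^N$ vanishes to order $N$ at $0$, equation~\eqref{eq:closed} gives
\[
\tau_n=\frac KN[z^K]\lambda_+^N=\frac KN\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\lambda_+(e^{i\theta})^Ne^{-iK\theta}\,d\theta .
\]
On $|z|=1$ we have $|\lambda_-|=1/|\lambda_+|$, and the parallelogram law gives
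\[
|\lambda_+|^2+|\lambda_+|^{-2}=\tfrac12\bigl(|z+2|^2+|z^2+4|\bigr)\le7=\varphi^4+\varphi^{-4},
\]
with equality only at $z=1$. Together with $\kappa_2>0$, this shows that $|\lambda_+(e^{i\theta})|\le\varphi^2e^{-c_0\theta^2}$ on $[-\pi,\pi]$ for some $c_0>0$. So the range $|\theta|>N^{-2/5}$ contributes $O(\varphi^{2N}e^{-c_0N^{1/5}})$, which is negligible.

On the remaining range put $\theta=u/\sqrt N$, with $|u|\le N^{1/10}$. By Taylor's theorem the integrand is
\[
\varphi^{2N}e^{-\kappa_2u^2/2}\left(1+\frac{A_1(u)}{N^{1/2}}+\frac{A_2(u)}N+\frac{A_3(u)}{N^{3/2}}+O\Bigl(\frac{1+u^{12}}{N^2}\Bigr)\right).
\]
Here $A_1$ and $A_3$ are odd polynomials, which contribute nothing, and
\[
A_2(u)=\frac{\kappa_4u^4}{24}-\frac12\Bigl(\xi u+\frac{\kappa_3u^3}6\Bigr)^2 .
\]
The remaining integrals extend to the real line with negligible error. By~\eqref{eq:kappa}, the mean of $A_2$ under the centred normal law of variance $1/\kappa_2$ is
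\[
\frac{\kappa_4}{8\kappa_2^2}-\frac{\xi^2}{2\kappa_2}-\frac{\xi\kappa_3}{2\kappa_2^2}-\frac{5\kappa_3^2}{24\kappa_2^3}
=-\frac1{2\kappa_2}\Bigl(\xi^2+\frac{11}{15}\xi+\frac{37}{135}\Bigr).
\]
Multiply by $K/N=\kappa_1\bigl(1+\xi/(\kappa_1N)\bigr)$ and use $\kappa_2/\kappa_1-11/30=\xi_0$. We obtain
\[
\tau_n=\frac{\kappa_1\varphi^{2N}}{\sqrt{2\pi\kappa_2N}}
\left(1+\frac{\xi_0^2-\frac{37}{135}-(\xi-\xi_0)^2}{2\kappa_2N}+O(N^{-2})\right).
\]
Now $(2\pi\kappa_2)^{-1/2}=C$ and $\xi_0^2-37/135=B$. Equations~\eqref{eq:binet} and~\eqref{eq:xi} complete the proof.
\end{proof}

\begin{corollary}
Let $G_n=CF_{2n+1}/\sqrt{n+1}$. The set of limit points of $(n+1)(G_n/\tau_n-1)$ is the interval
\[
\Bigl[-\tfrac{5\sqrt5}6B,\ \tfrac{5\sqrt5}6\bigl(\tfrac14-B\bigr)\Bigr]\approx[-0.1694,\ 0.2964].
\]
\end{corollary}
\begin{proof}
The difference $x_{n+1}-x_n=\kappa_1$ is irrational, so the numbers $\{x_n\}$ are dense in $[0,1]$. Apply Theorem~\ref{thm:asym}.
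\end{proof}

This is the sequence plotted, with an experimental value of $C$, in~\cite[\S4.2]{Chan}. We end with simple bounds that hold in every dimension. Their ratio is $2$, compared with $n+1$ in~\eqref{eq:old}.

\begin{theorem}\label{thm:bounds}
For every $n\ge1$,
\[
\frac{F_{2n+1}}{2\sqrt{n+1}}<\tau_n<\frac{F_{2n+1}}{\sqrt{n+1}} .
\]
\end{theorem}
\begin{proof}
Table~\ref{tab} covers $n\le8$. Let $n\ge9$ and write $F=F_{2n+1}$.

For $k<n$, replace $y$ by $\varphi y$ in~\eqref{eq:pnk}. Since $1+\varphi=\varphi^2$ and $1+2\varphi=\varphi^3$, we get $p_{n,k}=\varphi^{2n-1}\Pr(X=n-k)$. Here $X$ is a sum of $n$ independent Bernoulli variables, each with parameter $\varphi^{-1}$ or $2\varphi^{-2}$, and hence with variance greater than $0.18$. Baillon, Cominetti and Vaisman~\cite[Theorem~1]{BCV} proved that every sum $X$ of independent Bernoulli variables satisfies $\sqrt{\operatorname{Var}X}\,\Pr(X=j)\le0.4688\ldots$ for all $j$. By~\eqref{eq:binet},
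\[
p_{n,k}<\frac{0.47\sqrt5\,\varphi^{-2}F}{\sqrt{0.18\,n}}<\frac{0.947F}{\sqrt n}<\frac F{\sqrt{n+1}} .
\]
Taking $k=\mu_n$ gives the upper bound.

For the lower bound, let $Y$ take the value $k+1$ with probability $p_{n,k}/F$. By~\eqref{eq:closed},
\[
F\,\mathbb{E}e^{wY}=\Lambda'e^{N\Lambda}+(1-\Lambda')e^{N(w-\Lambda)}.
\]
Multiply by $e^{-(\kappa_1N+1)w}$ and differentiate twice at $0$. With $\gamma=N/\sqrt5-1\in(0,N)$, this gives
\begin{align*}
F\,\mathbb{E}(Y-\kappa_1N-1)^2={}&\varphi^{2N}\bigl(\kappa_1\kappa_2N+\kappa_1-2\kappa_2+\kappa_3\bigr)\\
&+\varphi^{-2N}\bigl((1-\kappa_1)(\gamma^2-\kappa_2N)-2\kappa_2\gamma-\kappa_3\bigr).
\end{align*}
We have $\kappa_1-2\kappa_2+\kappa_3<0$ and $\kappa_1\varphi^{2N}<F$, and the second line is less than $N^2\varphi^{-2N}<1$. Thus $\operatorname{Var}Y<0.27N+1/F$.

A standard smoothing argument finishes the proof. Adding to $Y$ an independent variable uniform on $[0,1]$ produces a density bounded by $\tau_n/F$. Among densities with a given bound, the uniform one has the least variance. Therefore
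\[
(F/\tau_n)^2\le1+12\operatorname{Var}Y<3.24N+2<4N .\qedhere
\]
\end{proof}

\section{Concluding Remarks}
For subdiagonal $1$, population $\{-1,0,1\}$ and $n\ge3$, Theorems~\ref{thm:exact} and~\ref{thm:all} determine the maximal characteristic height, the degree in which it occurs, and the matrices that attain it. Theorem~\ref{thm:asym} proves the conjecture of~\cite{Chan} and shows that the oscillation in the error comes from rounding $x_n$ down to an integer.

For the other finite integer populations with at least two elements, Theorems~\ref{thm:general} and~\ref{thm:genasym} give the sharp bound on each coefficient and the leading asymptotics of the height. We have not determined the exact degree of the largest coefficient in that generality. Our argument for $\{-1,0,1\}$ uses the arithmetic of one particular quadratic form, and it would be interesting to know which populations admit a formula like~\eqref{eq:xn}.

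\begin{thebibliography}{9}
\bibitem{BCV}
{\sc J.-B. Baillon, R.~Cominetti, and J.~Vaisman}, {\em A sharp uniform bound for the distribution of sums of Bernoulli trials}, Combin. Probab. Comput., 25 (2016), pp.~352--361; arXiv:0806.2350.

\bibitem{BHN}
{\sc M.~Benoumhani, B.~Heim, and M.~Neuhauser}, {\em Asymptotic normality of the coefficients of the Morgan-Voyce polynomials}, arXiv:2204.11237, 2022.

\bibitem{Chan}
{\sc E.~Y.~S. Chan, R.~M. Corless, L.~Gonzalez-Vega, J.~R. Sendra, J.~Sendra, and S.~E. Thornton}, {\em Upper Hessenberg and Toeplitz Bohemians}, arXiv:1907.10677, 2019.

\bibitem{Ching}
{\sc L.~Ching}, {\em The maximum determinant of an $n\times n$ lower Hessenberg $(0,1)$ matrix}, Linear Algebra Appl., 183 (1993), pp.~147--153.

\bibitem{Fasi}
{\sc M.~Fasi and G.~M. Negri Porzio}, {\em Determinants of normalized Bohemian upper Hessenberg matrices}, Electron. J. Linear Algebra, 36 (2020), pp.~352--366.

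\bibitem{FS}
{\sc P.~Flajolet and R.~Sedgewick}, {\em Analytic Combinatorics}, Cambridge University Press, 2009.

\bibitem{GK}
{\sc B.~V. Gnedenko and A.~N. Kolmogorov}, {\em Limit Distributions for Sums of Independent Random Variables}, Addison-Wesley, 1954.

\bibitem{Janjic}
{\sc M.~Janji\'c}, {\em Determinants and compositions of natural numbers}, arXiv:1007.0526, 2010.

\bibitem{KK}
{\sc J.~P. Keating and A.~A. Kele\c{s}}, {\em Maximum absolute determinants of upper Hessenberg Bohemian matrices}, arXiv:2003.00454, 2020.
\end{thebibliography}

\end{document}
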